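\documentclass[a4paper,pra,twocolumn,notitlepage]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\kb}[2]{| #1 \rangle\langle #2 |}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{result}{Result}

\begin{document}
\title{Amplifying quantum violations of causal bounds to the non-signaling limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Instrumental variables allow one to bound a causal effect without intervening, and entangled common causes are known to violate these bounds. But how wrong can classical causal inference be, and does quantum theory limit the error more than no-signaling does? We answer these questions for the instrumental scenario with a fixed number of treatments, free shared randomness, and arbitrary finite alphabets for the outcome and the instrument. We prove a zero--one law. Either a common cause respects all classical causal bounds, or a single copy of it generates data that have an exact classical explanation and whose sharp classical analysis errs by almost the largest amount compatible with no-signaling. With a binary treatment, every pure entangled state can thus make a vanishing average causal effect appear arbitrarily close to one. We also count the classical bits needed to replace a binary treatment exactly. For $m$ instrument values and many copies of any pure state with unequal nonzero Schmidt coefficients, the worst case is $(1+o(1))\log_2\log_2 m$ bits, as it is for general non-signaling resources.
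\end{abstract}

\maketitle

\emph{Introduction--} A correlation between a treatment and an outcome may be due to a direct influence or to a hidden common cause. When the treatment cannot be assigned at will, an instrumental variable helps to tell the two apart~\cite{pearl}. From observations alone one computes the range of causal effects over all models that explain the data. These sharp bounds, introduced by Balke and Pearl~\cite{balke}, can be much tighter than the elementary ``natural'' bounds~\cite{manski}, and they have been extended to arbitrary finite alphabets~\cite{song}. They presuppose, however, that the common cause is classical.

Gachechiladze, Miklin and Chaves~\cite{gmc} showed that this assumption matters. With binary variables, every pure entangled state violates a Balke--Pearl bound, although the observed data have a classical explanation. The violation depends on the state and reaches $3-2\sqrt2\approx0.172$, surprisingly for a state that is not maximally entangled. They also found that quantum common causes obey stronger bounds than general non-signaling ones, and asked whether some causal principle could explain quantum correlations. The violation has since been observed~\cite{agresti} and extended to other small alphabets and causal structures~\cite{miklin,poderini,lauand}.

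Two basic questions remain. Must a weakly nonclassical common cause produce only a small error? And is the worst quantum error smaller than the worst post-quantum one? Positive answers would say that classical causal inference is approximately right in our world, which would be a natural candidate for the sought principle.

Here we show that both answers are negative once the outcome and the instrument may take more values. Any violation, however small, can be amplified to the non-signaling limit, with one copy of the resource and without additional treatments. We determine exactly which pairs of true and inferred effects can occur, and which states produce them with a binary treatment. We then consider a second candidate principle, due to Frenkel and Weiner~\cite{fw}, which limits the number of values a classical treatment needs in order to imitate a quantum-assisted one. We determine which pure states obey it for a binary treatment. All other pure states violate it as strongly, to leading order in bits, as any non-signaling resource.

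\emph{Causal inference in the instrumental scenario--} An instrument $X$ influences a treatment $A\in\{0,\dots,d-1\}$, which influences an outcome $B$. A common cause, independent of $X$, acts on $A$ and $B$. All alphabets and Hilbert spaces in this work are finite, and shared randomness is free.

In a classical model, the common cause can be taken to fix the \emph{potential outcomes} $\omega=(\omega_0,\dots,\omega_{d-1})$, one for each treatment. If they have distribution $\pi$, then
\begin{equation}\label{eq:classical}
\begin{split}
p(a,b|x)&=\sum_{\omega:\,\omega_a=b}\pi(\omega)\,p(a|x,\omega),\\
p(b|do(a))&=\pi(\omega_a=b).
\end{split}
\end{equation}
A \emph{classical explanation} of the data $p(a,b|x)$ is a model satisfying the first line. The sharp classical bounds on a causal quantity are its extreme values over all classical explanations.

A general common cause is described by a non-signaling box $P(a,b|x,a')$ shared by Alice and Bob, in which Bob's setting $a'$ is set to the treatment~\cite{himbeeck,gmc}:
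\begin{equation}\label{eq:map}
\begin{split}
p(a,b|x)&=P(a,b|x,a),\\
p(b|do(a))&=\sum_{a''}P(a'',b|x,a).
\end{split}
\end{equation}
In the quantum case $P(a,b|x,a')=\tr[(M^x_a\otimes N^{a'}_b)\rho]$. We call a box \emph{causally nonclassical} if no model~\eqref{eq:classical} reproduces both lines of Eq.~\eqref{eq:map}. A box without this property respects every classical causal bound.

The quantity of interest is often a coarse feature $Y=f(B)$ of the recorded outcome, such as recovery, while $B$ also contains secondary measurements. For binary $Y$ the signed average causal effect is
\begin{equation}
\mathrm{ACE}=p(Y=1|do(1))-p(Y=1|do(0)).
\end{equation}
We write $\mathrm{qACE}$ for its true value in a quantum model, and $\mathrm{cACE}^*$ for the sharp classical lower bound computed from the full data $p(a,b|x)$.

\emph{Causal inference with a quantum common source--} Consider two classical models that generate the same data. Think of the first as the truth and of the second as a fiction. Our main result says that a trace of nonclassicality, together with finer records, can force the classical analysis to accept the fiction. Distances are in total variation.

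\begin{result}\label{res:amp}
Let $P$ be a causally nonclassical box with $d\ge2$ treatments. Let two classical models with $d$ treatments generate the same data $p(a,y|x)$, and let $\tau$ and $\tau'$ be their distributions of potential outcomes. For every $\epsilon>0$ there is a model with $d$ treatments, additional instrument values and a finer outcome $B$, with $Y=f(B)$, such that:

(i) It uses only shared randomness and, with probability at most $\epsilon$, a single copy of $P$.

(ii) Its do-probabilities for $Y$ are within $\epsilon$ of those of $\tau$. The distribution of $(A,Y)$ is within $\epsilon$ of $p(a,y|x)$ at each original instrument value $x$, and within $\epsilon$ of one of these at each additional value.

(iii) Its full data have a classical explanation.

(iv) In every classical explanation, the joint distribution of the potential outcomes of $Y$ is within $\epsilon$ of $\tau'$.
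\end{result}

The proof is in Appendix~\ref{app:amp}. Its idea is that a classical explanation can accommodate only part of the population that uses the box, and must place the remainder elsewhere. We arrange that this displaced weight competes with each of $N$ small groups of the ordinary population. Every group must then shrink by the displaced amount, which multiplies the error by $N$. The main step is to impose these competitions through additional instrument values while keeping the data exactly classical.

For example, let $A$ and $Y$ be perfectly correlated uniform bits. In truth the correlation is due to confounding alone: half of the population has potential outcomes $(0,0)$ and declines the treatment, and the other half has $(1,1)$ and takes it. In the fiction everyone has $(0,1)$, and half take the treatment. Result~\ref{res:amp} gives data that satisfy every instrumental inequality and certify that a useless treatment is an almost perfect cure.

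This leads to a classification of states. Let $v(\rho)$ be the supremum of $\mathrm{cACE}^*-\mathrm{qACE}$ over all models with a binary treatment and binary $Y=f(B)$ that use one copy of $\rho$ and whose data have a classical explanation. The following is proved in Appendix~\ref{app:states}.

\begin{result}\label{res:states}
If $\rho$ violates some Bell inequality with two outcomes for Alice and two settings for Bob, then $v(\rho)=1$, and this value is approached with $\mathrm{qACE}=0$. Otherwise $v(\rho)=0$.
\end{result}

Every pure entangled state violates the CHSH inequality~\cite{gisin}, and so has $v=1$. The same holds for a maximally entangled two-qubit state with a fraction of white noise below $1-1/\sqrt2\approx0.293$, compared with $0.1835$ for the bound studied in Ref.~\cite{gmc}. Likewise, every incompatible pair of two-outcome measurements violates CHSH on a suitable state~\cite{wolf}, and so suffices on Bob's side. The gradual dependence on entanglement and incompatibility found in Ref.~\cite{gmc} is therefore a feature of fixed alphabets.

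The size of the treatment provides a second measure of causal influence. Suppose that $A$ is binary but not recorded. Let $K$ be the least $k$ for which $p(b|x)=\sum_ap(a,b|x)$ arises from a classical model with a $k$-valued treatment. Let $K_\psi(m)$ be the largest $K$ obtainable with $m$ instrument values and any finite number of copies of a pure state $\psi$.

Frenkel and Weiner proved that $K\le4$ for maximally entangled states of any dimension~\cite[Theorem 3]{fw}, whereas $K$ is unbounded for non-signaling boxes~\cite{cubitt}. They conjectured that $K\le 4$ for all quantum states and proposed such a limitation as a physical principle. Tavakoli recently disproved the corresponding conjecture for a three-valued treatment~\cite{tavakoli}. For a binary treatment we find the following dichotomy.

\begin{result}\label{res:size}
Let $\psi$ be a pure state with two different nonzero Schmidt coefficients. There is a constant $C_\psi$ with the following property. For all integers $k\ge2$ and $R\ge1$ there are $m\le R\,k^{C_\psi k}$ sets $S_x$ of outcomes such that a binary treatment and finitely many copies of $\psi$ achieve
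\begin{equation}\label{eq:quantum}
p(B\in S_x|x)\le2^{-R}\quad\text{for all }x,
\end{equation}
while every classical model with $k$ treatments satisfies
\begin{equation}\label{eq:classk}
\frac1m\sum_xp(B\in S_x|x)\ge k^{-C_\psi k}.
\end{equation}
In particular, $K_\psi(m)=\Omega(\log m/\log\log m)$.
\end{result}

For all other pure states $K_\psi(m)\le4$ by Ref.~\cite{fw}. Thus the conjectured principle holds for exactly those pure states for which it was proved, and partial entanglement has an unbounded advantage over maximal entanglement. The proof, in Appendix~\ref{app:size}, adapts the matrix methods of Refs.~\cite{razborov,sherstov,robere} from communication complexity to the trace norm.

\emph{Causal inference in post-quantum theories--} Can a stronger-than-quantum common cause do more? Let $q=(q_a)$ and $q'=(q'_a)$ be two families of distributions of $Y$, indexed by the treatment. Call $(q,q')$ \emph{attainable} if for every $\epsilon>0$ there is a model whose do-probabilities for $Y=f(B)$ are within $\epsilon$ of $q$, whose data have a classical explanation, and all of whose classical explanations have do-probabilities within $\epsilon$ of $q'$. Define $K_{\mathrm{NS}}(m)$ like $K_\psi(m)$, with arbitrary non-signaling boxes.

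\begin{result}\label{res:ns}
(a) With arbitrary non-signaling boxes and $d\ge2$ treatments, $(q,q')$ is attainable if and only if
\begin{equation}\label{eq:region}
\sum_{a,y}\min\{q_a(y),q'_a(y)\}\ge1.
\end{equation}
The same pairs are attainable with a single copy of any one causally nonclassical box with $d$ treatments.

(b) For a binary treatment, $K_{\mathrm{NS}}(m)\le\log_{3/2}m+4$.
\end{result}

The proof is in Appendix~\ref{app:ns}. For $d=2$, Eq.~\eqref{eq:region} limits the error in the ACE to one. For $d\ge3$ it allows a true effect of $-1$ to be reported as $+1$, to any accuracy. Part (b) and Result~\ref{res:size} show that both $\log_2K_{\mathrm{NS}}(m)$ and $\log_2K_\psi(m)$ equal $(1+o(1))\log_2\log_2m$ for every $\psi$ with unequal nonzero Schmidt coefficients. The gap between Eqs.~\eqref{eq:quantum} and~\eqref{eq:classk} is also optimal up to a factor $O(\log k)$ in the exponent, since $k$ classical treatments approximate any such $p(b|x)$ within $2^{-k}$~\cite[Proposition 2.1]{oufkir}.

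\emph{Discussion--} We have shown that, in the instrumental scenario with unrestricted outcome and instrument alphabets, the failure of classical causal inference is all or nothing. A principle restricting the pair of true and inferred effects beyond Eq.~\eqref{eq:region}, uniformly in these alphabets, would exclude every causally nonclassical box, including the quantum ones. A principle bounding the classical size of a binary treatment would exclude many copies of every pure state with unequal nonzero Schmidt coefficients. Neither kind can explain quantum correlations.

These are worst-case statements. Our constructions use large alphabets, and the precision needed to draw the wrong conclusion in Result~\ref{res:amp} grows as $\epsilon$ decreases. The latter is unavoidable, since by (i) the model is within $\epsilon$ of a classical one. Principles that refer to fixed alphabets, such as the quantum bound of Ref.~\cite{gmc}, or to a fixed precision, are not ruled out. We also leave open the factor $\log\log m$ between our bounds on $K_\psi(m)$ and $K_{\mathrm{NS}}(m)$. Is it an artifact of the construction, or a real difference between quantum and post-quantum common causes?

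\onecolumngrid

\section*{Appendix}
Sections~\ref{app:amp}--\ref{app:ns} prove Results~\ref{res:amp}--\ref{res:ns}, in this order.

\medskip
\noindent{\bf Notations:} We write $[N]=\{1,\dots,N\}$. A \emph{population} on an outcome set $\B$ is a nonnegative measure on $\B^d$, not necessarily normalized, whose members we call \emph{units}. A \emph{policy} assigns treatments to units, possibly at random. A unit $\omega$ with treatment $a$ \emph{shows} the pair $(a,\omega_a)$. A \emph{capacity} is a nonnegative function $c(a,b)$. A population \emph{fits} $c$ if, under some policy, each pair $(a,b)$ is shown with weight at most $c(a,b)$. We use the same words for nonclassical models, where a policy is a strategy of Alice.

Any part of a population that fits $c$ also fits $c$. If two populations fit $c$ and $c'$, their sum fits $c+c'$. Finally, if $\pi$ fits $c$, then
\begin{equation}\label{eq:hall}
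\pi(S_0\times\dots\times S_{d-1})\le\sum_a\sum_{b\in S_a}c(a,b)
\end{equation}
for all $S_a\subseteq\B$, because each unit in the product shows one of the pairs on the right. Inequalities of this form underlie the description of classical models in Ref.~\cite{song}.

\subsection{Proof of Result~\ref{res:amp}}\label{app:amp}

\begin{proof}
\textbf{Part 1.} We first extract a deficit from the box. Let $\Z$ be its outcome set, $p_*(a,z|s)$ its data for input $s$, and $q^*_a(z)$ its do-probabilities. Add $d$ inputs for which Alice ignores the box and chooses a fixed treatment $a'$. Their data are $\delta_{aa'}q^*_a(z)$.

Among the populations on $\Z$ that fit $p_*(\cdot,\cdot|s)$ for every $s$, let $\sigma$ have the largest total weight. The maximum exists by compactness and is at most one. If it were one, every capacity would be met with equality, and $\sigma$ would reproduce both the data and the do-probabilities of $P$. Hence the weight of $\sigma$ is $1-\gamma$ with $\gamma>0$.

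The added input $a'=0$ shows that the marginal $\sigma_0$ of coordinate $0$ satisfies $\sigma_0\le q^*_0$. So $r=q^*_0-\sigma_0$ is nonnegative and has total weight $\gamma$.

\medskip
\textbf{Part 2.} We define a true and a fictitious model, for now without normalization. Let $\Y$ be the alphabet of $Y$ and fix $N\ge2$. For $\beta\in\Y^d$ put
\begin{equation}
t_\beta=\frac{\max\{\tau(\beta)-\tau'(\beta),0\}}{N},\qquad w_\beta=\frac{t_\beta}{\gamma},\qquad W=\sum_\beta w_\beta\le\frac1{\gamma N}.
\end{equation}
Take a separate copy $\Z_\beta$ of $\Z$ for each $\beta$. Let $\B$ be the disjoint union of $\Y$, $\Y\times[N]$ and all the $\Z_\beta$. Set $f(y)=f(y,v)=y$, and let $f$ take one fixed value on all the $\Z_\beta$. Write
\begin{equation}
\beta^v=((\beta_0,v),\beta_1,\dots,\beta_{d-1}),\qquad O_\beta=\Z_\beta\times\{\beta_1\}\times\dots\times\{\beta_{d-1}\}.
\end{equation}

The \emph{true model} consists of ordinary units $\beta^v$, of weight $\tau(\beta)/N$, and box units of type $\beta$, of weight $w_\beta$. For a box unit of type $\beta$, Bob enters the treatment into the box and reports its output in $\Z_\beta$. The kind of unit is selected by shared randomness.

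The \emph{fictitious model} is classical. It consists of ordinary units $\beta^v$ of weight $\tau'(\beta)/N$, the population $w_\beta\sigma$ on $\Z_\beta^d$, and the units $(z,\beta_1,\dots,\beta_{d-1})\in O_\beta$ with weight $w_\beta r(z)$. Thus $O_\beta$ has weight $t_\beta$, and both models have total weight $1+W$.

At an original instrument value $x$, ordinary units follow the policy of the corresponding given classical model, ignoring $v$. All other units take treatment $0$. Both models then show $(0,(y,v))$ with weight $p(0,y|x)/N$, show $(a,y)$ with weight $p(a,y|x)$ for $a\ge1$, and show $(0,z)$ with weight $w_\beta q^*_0(z)$ for $z\in\Z_\beta$. We call these common data the \emph{baseline}.

\medskip
\textbf{Part 3.} We list finitely many capacities that both models fit. Entries not specified equal the total weight $1+W$ and so impose no restriction.

(C1) For each $\beta$ and $s$, let $c(a,z)=w_\beta p_*(a,z|s)$ for $z\in\Z_\beta$. In the true model, box units of type $\beta$ use input $s$, and no other unit has an outcome in $\Z_\beta$. In the fictitious model, $w_\beta\sigma$ fits by Part 1, and units in $O_\beta$ take treatment $1$.

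(C2) For each $\omega\in\B^d$ that is not of the form $\beta^v$ and lies in no $\Z_\beta^d$ or $O_\beta$, let $c(a,\omega_a)=0$ for all $a$. Every classical unit of either model differs from $\omega$ in some coordinate, and takes that treatment. A box unit of type $\beta$ takes a treatment $a$ with $\omega_a\notin\Z_\beta$.

(C3) For each $\beta$ and $v$, put $S_0=\{(\beta_0,v)\}\cup\Z_\beta$ and $S_a=\{\beta_a\}$ for $a\ge1$. The product of these sets is $\{\beta^v\}\cup O_\beta$. Let
\begin{equation}
c(1,\beta_1)=\tau'(\beta)/N+t_\beta,
\end{equation}
and let $c(a,b)=0$ for all other pairs with $b\in S_a$. Classical units in the product take treatment $1$. Their weight is $\tau(\beta)/N\le c(1,\beta_1)$ in the true model, and exactly $c(1,\beta_1)$ in the fictitious one. Other classical units take a treatment $a$ whose outcome lies outside $S_a$. Box units take treatment $1$, and their outcome lies outside $S_1$.

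Now let $\pi$ be any population that reproduces the baseline and fits all these capacities. By (C2) it is supported on the tuples $\beta^v$ and the sets $\Z_\beta^d$ and $O_\beta$. By (C1) and the maximality of $\sigma$, we have $\pi(\Z_\beta^d)\le(1-\gamma)w_\beta$. The baseline gives $\pi(\omega_0\in\Z_\beta)\ge w_\beta$. Therefore
\begin{equation}
e_\beta:=\pi(O_\beta)-t_\beta\ge0.
\end{equation}
By (C3) and Eq.~\eqref{eq:hall}, $\pi(\beta^v)\le\tau'(\beta)/N-e_\beta$ for each of the $N$ values of $v$. Adding up all weights,
\begin{equation}
1+W\le\sum_\beta\big[\tau'(\beta)-Ne_\beta+(1-\gamma)w_\beta+t_\beta+e_\beta\big]=1+W-(N-1)\sum_\beta e_\beta.
\end{equation}
So every $e_\beta$ vanishes and all the upper bounds are attained:
\begin{equation}\label{eq:pinned}
\pi(\beta^v)=\tau'(\beta)/N\qquad\text{for all }\beta,v.
\end{equation}

Choose $N$ such that $W\le\epsilon/3$, and divide all weights and capacities by $1+W$. By Eq.~\eqref{eq:pinned}, the potential outcomes of $Y$ under $\pi$ are within $\epsilon/3$ of $\tau'$.

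Next, mix both models with weight $\kappa>0$ of \emph{spare units}. These are uniform on $\B^d$ and choose a uniformly random treatment at the original instrument values. The two models still have a common baseline, and they fit the capacities $(1-\kappa)c+\kappa/(d|\B|)$, which are at most one. We fix $\kappa\le\epsilon/3$ so small that
\begin{center}
$(*)$ every population that reproduces the new baseline and fits the new capacities\\ has potential outcomes of $Y$ within $\epsilon$ of $\tau'$.
\end{center}
Such a $\kappa$ exists. Otherwise there would be counterexamples for a sequence $\kappa\to0$. A subsequence of these populations and of their finitely many policies would converge, and the limit would contradict the previous paragraph. From now on, models, baseline and capacities refer to the versions with spare units.

\medskip
\textbf{Part 4.} We turn the capacities into observed data. In both models give each unit independent uniform labels $u_0,\dots,u_{d-1}\in[L]$, as part of the shared randomness. Under treatment $a$ the recorded outcome is now $(b,u_a)$. The function $f$ and the policies at the original instrument values ignore the labels.

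Fix an original value $x_0$. For each capacity $c$ and each $u^*\in[L]^d$ add an instrument value $(c,u^*)$. Say that coordinate $a$ of a unit is \emph{matched} if $u_a=u^*_a$. At $(c,u^*)$, each of the two models proceeds as follows.
\begin{enumerate}
\item Units with all coordinates matched use a policy that fits $c$. They show $(a,(b,u_a^*))$ with weight at most $L^{-d}c(a,b)$.
\item For each $(a,b)$, this weight is raised to exactly $L^{-d}c(a,b)$. To do so, treatment $a$ is given to a suitable fraction of the spare units that have $\omega_a=b$ and only coordinate $a$ matched. These groups are disjoint, and each has weight $\kappa|\B|^{-1}L^{-1}(1-1/L)^{d-1}$. This exceeds $L^{-d}$ for large $L$, because $d\ge2$.
\item All remaining units with a matched coordinate take the first treatment whose coordinate is unmatched.
\item Units with no matched coordinate behave as at $x_0$.
\end{enumerate}

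The two models now agree on all outcomes with a matched label. Unmatched labels are uniform over their $L-1$ values in both models, since the policies depend on the labels only through the set of matched coordinates. Let $D(a,b)$ be the weight with which $(a,b)$ is shown with an unmatched label in the true model, minus that in the fictitious model. By normalization $\sum_{a,b}D(a,b)=0$. The contributions of step 4 coincide, so $|D(a,b)|\le d/L$.

We remove this discrepancy by changing the fictitious policy for spare units with no matched coordinate. Their weight is $\kappa'=\kappa(1-1/L)^d$. Put $g_a(b)=|\B|D(a,b)/\kappa'$, and let $\bar g_a$ be its mean over $b$, so that $\sum_a\bar g_a=0$. Let such a unit $\omega$ take treatment $a$ with probability
\begin{equation}
\frac1d+g_a(\omega_a)-g_{a+1}(\omega_{a+1})+\bar g_{a+1},
\end{equation}
with indices modulo $d$. These numbers sum to one, and they are nonnegative for large $L$. The coordinates of a spare unit are independent and uniform, so the weight of $(a,b)$ changes by $\kappa'g_a(b)/|\B|=D(a,b)$. The fictitious model now reproduces all data of the true model, which proves (iii).

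Conversely, take any classical explanation of these data. Its potential outcomes have the form $((\omega_a,u_a))_a$. At the instrument value $(c,u^*)$, its units with $u=u^*$ can only show matched labels, so they fit $L^{-d}c$. Summing over the $L^d$ values of $u^*$, the marginal population of $\omega$ fits $c$. It also reproduces the baseline. Hence $(*)$ gives (iv).

Finally, take $L$ large enough that also $d/L\le\epsilon/3$. Box units have weight at most $W$, spare units have weight $\kappa$, and units with a matched coordinate have weight at most $d/L$. All other units behave as in the given model with distribution $\tau$. This proves (i) and (ii).
\end{proof}

\subsection{Proof of Result~\ref{res:states}}\label{app:states}

\begin{proof}
For $d=2$ the two lines of Eq.~\eqref{eq:map} determine the box, because $P(1-a,b|x,a)=p(b|do(a))-p(a,b|x)$~\cite{gmc,poderini}. A classical model~\eqref{eq:classical} is the image of the local box $\sum_\omega\pi(\omega)p(a|x,\omega)\delta_{b,\omega_{a'}}$, and every local box has this form. So a box with two outcomes for Alice and two settings for Bob is causally nonclassical exactly when it is Bell nonlocal.

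Suppose that all such boxes obtained from $\rho$ are local. Then so are their mixtures, and the true effect is always the effect in some classical explanation. Thus $\mathrm{cACE}^*\le\mathrm{qACE}$. Equality holds when $A=X$, so $v(\rho)=0$.

Otherwise, apply Result~\ref{res:amp} to the example in the main text. It gives $\mathrm{cACE}^*\ge1-2\epsilon$. Ordinary units have equal potential outcomes of $Y$, the function $f$ is constant on box units, and spare units have the same outcome distribution under both treatments. Hence $\mathrm{qACE}=0$ and $v(\rho)\ge1$.

For the upper bound, let $q$ be the true do-probabilities of $Y$ and $q'$ those of a classical explanation. Equations~\eqref{eq:classical} and~\eqref{eq:map} give the natural bounds
\begin{equation}\label{eq:natural}
p(a,y|x)\le\min\{q_a(y),q'_a(y)\}.
\end{equation}
Summing over $a$ and $y$ yields $|q_0(1)-q'_0(1)|+|q_1(1)-q'_1(1)|\le1$, so $v(\rho)\le1$.
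\end{proof}

\subsection{Proof of Result~\ref{res:size}}\label{app:size}

We construct a matrix such that any $k$ rows and columns lie in one of a few submatrices with tiny relative trace norm. The analogous ratio of ranks is Razborov's measure~\cite{razborov}, which was analyzed with pattern matrices~\cite{sherstov} in Ref.~\cite{robere}. The use of random linear equations follows Ref.~\cite{grigoriev}. Symbols introduced in this section are local to it.

\begin{proof}
\textbf{Part 1.} We associate a quantum model with any nonzero real matrix $T$. Write $T/\|T\|_1=U\Sigma V^{\mathsf T}$, where $\Sigma$ is positive and diagonal and $U^{\mathsf T}U=V^{\mathsf T}V=\mathbf 1$. Take the state $\ket{\psi_T}=\sum_i\sqrt{\Sigma_{ii}}\,\ket{i,i}$. The outcome set is the disjoint union of the rows and the columns of $T$. For $a=0$, Bob obtains row $i$ with effect $U^{\mathsf T}\kb{i}{i}U$. For $a=1$, he obtains column $j$ with effect $V^{\mathsf T}\kb{j}{j}V$.

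Let $S$ be a set of outcomes. Let $\Pi$ and $\Pi'$ project onto its rows and its columns, and put $T_S=\Pi T\Pi'$. Define $E=\sqrt\Sigma U^{\mathsf T}\Pi U\sqrt\Sigma$ and $F=\sqrt\Sigma V^{\mathsf T}\Pi'V\sqrt\Sigma$. Alice's effect $M$ for $a=0$ is the projector onto the negative eigenspace of $E-F$. Then
\begin{equation}\label{eq:helstrom}
p(B\in S)=\tr ME+\tr(\mathbf 1-M)F=\frac{\tr E+\tr F-\|E-F\|_1}{2}\le\tr\sqrt E\sqrt F\le\|\sqrt E\sqrt F\|_1=\frac{\|T_S\|_1}{\|T\|_1}.
\end{equation}
The first inequality is the Powers--St{\o}rmer inequality $\|\sqrt E-\sqrt F\|_2^2\le\|E-F\|_1$ for $E,F\ge0$~\cite{powers}. The last equality follows from the polar decompositions of $\Pi U\sqrt\Sigma$ and $\Pi'V\sqrt\Sigma$.

\medskip
\textbf{Part 2.} We build a pair of matrices adapted to $\psi$. Let $\lambda<1$ be the ratio of two different nonzero squared Schmidt coefficients of $\psi$. Fix $\mu\ge16$ such that $\sqrt\mu$ is an integer power of $\lambda$, and let $h$ be a positive integer, to be chosen last.

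We generate unit vectors in $\mathbb R^{h+1}$ by the method of Ref.~\cite{casazza}. At step $j=1,\dots,h$, suppose that the earlier vectors contribute $\xi\in[0,2]$ to the $j$th diagonal entry of $\sum_iv_iv_i^{\mathsf T}$. Add $\lfloor\mu-\xi\rfloor$ copies of the basis vector $e_j$. With $\zeta$ the fractional part of $\mu-\xi$, add also the two vectors $\sqrt{\zeta/2}\,e_j\pm\sqrt{1-\zeta/2}\,e_{j+1}$. At the end,
\begin{equation}
\sum_iv_iv_i^{\mathsf T}=\mathrm{diag}(\mu,\dots,\mu,\xi),\qquad 0\le\xi\le2,
\end{equation}
so there are $\mu h+\xi$ vectors. Give each vector a color $u(i)$, consisting of the parity of its step and its position within that step. At most $s=2\lfloor\mu\rfloor+4$ colors are needed, and distinct vectors of the same color are orthogonal.

Define matrices $G$ and $H$ with rows $(i,\varepsilon)$, where $\varepsilon=\pm1$, and columns $(j,D)$, where $j\in[h+1]$ and $D\in\{\pm1\}^s$. Their entries are
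\begin{equation}
G=2^{-(s+1)/2}\,v_i(j),\qquad H=z\,G,\qquad\text{where } z=\varepsilon D_{u(i)}.
\end{equation}
Call $(u(i),\varepsilon)$ the \emph{label} of the row and $D$ the label of the column. The labels determine the sign $z$, and there are at most $2^s$ of each kind, independently of $h$.

Summing over $D$ gives $HG^{\mathsf T}=0$, and summing over $\varepsilon$ gives $H^{\mathsf T}G=0$. The entries of $HH^{\mathsf T}$ are $\varepsilon\varepsilon'\delta_{ii'}/2$, so $H$ has $\mu h+\xi$ nonzero singular values, all equal to one. Computing $G^{\mathsf T}G$ shows that the singular values of $G$ are $\sqrt\mu$, repeated $h$ times, $\sqrt\xi$, and zeros. Hence
\begin{equation}
\theta:=\frac{\|G\|_1}{\|H\|_1}\le\frac{2h\sqrt\mu}{\mu h}\le\frac12.
\end{equation}

A row and a column of $H^{\otimes\ell}$ determine a string of signs $z\in\{\pm1\}^\ell$, which we also read as bits. For a function $\Phi(z)=\sum_{J\subseteq[\ell]}\hat\Phi(J)\prod_{i\in J}z_i$, let $T[\Phi]$ be $H^{\otimes\ell}$ multiplied entrywise by $\Phi(z)$. Then $T[\Phi]=\sum_J\hat\Phi(J)X_J$, where $X_J$ is the tensor product with $G$ at the positions in $J$ and $H$ elsewhere. Distinct $X_J$ have orthogonal row spaces and orthogonal column spaces. The nonzero singular values of $T[\Phi]$ are therefore those of all the summands together, and
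\begin{equation}\label{eq:pattern}
\|T[\Phi]\|_1=\|H\|_1^\ell\sum_J|\hat\Phi(J)|\,\theta^{|J|}.
\end{equation}

\medskip
\textbf{Part 3.} We choose a system of equations. Let $r$ be the least integer with $2^r\ge6k^2$, and put
\begin{equation}
\Delta=k^2(r+1),\qquad\nu=2(1400\Delta)^2,\qquad n=\nu R.
\end{equation}
We claim that there are $\Delta n$ equations $y_{i_1}+y_{i_2}+y_{i_3}+y_{i_4}=c$, in variables $y_1,\dots,y_n\in\mathbb F_2^r$, with the following properties.

(E1) Every assignment satisfies fewer than $\Delta n/k^2$ of the equations.

(E2) For every set of $j\le2R$ equations, at least $j$ variables occur exactly once among its $4j$ slots.

Choose all indices and right-hand sides independently and uniformly. A fixed assignment satisfies at least $\Delta n/k^2=(r+1)n$ equations with probability at most $(ek^22^{-r})^{(r+1)n}\le2^{-(r+1)n}$. There are $2^{rn}$ assignments, so (E1) fails with probability at most $1/2$.

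A set of $j$ equations that violates (E2) contains fewer than $5j/2$ distinct variables. So more than $3j/2$ of its slots repeat an earlier variable. The probability that some set of size $j$ does so is at most
\begin{equation}
\Big(\frac{e\Delta n}{j}\Big)^j\,2^{4j}\Big(\frac{4j}{n}\Big)^{3j/2}=\big(128e\Delta\sqrt{j/n}\big)^j\le4^{-j}.
\end{equation}
The sum over $j\ge1$ is at most $1/3$, which proves the claim.

Let $g$ be the least integer with $2^g\ge2e\Delta\nu2^r$, and put $t=8(r+g)$. Then $t=O(\log k)$. There is an $r\times t$ binary matrix $\Gamma$ such that $\Gamma^{\mathsf T}\alpha$ has Hamming weight at least $g$ for every nonzero $\alpha\in\mathbb F_2^r$. Indeed, by Hoeffding's inequality, a random matrix gives some such word a weight at most $t/4$ with probability at most $2^re^{-t/8}<1$.

\medskip
\textbf{Part 4.} We now define the matrix and the forbidden sets. Take $\ell=nt$, split $z$ into $n$ blocks of $t$ bits, and let $y_i$ be $\Gamma$ applied to block $i$. For an equation $\eta$, with indices $i_1,\dots,i_4$ and right-hand side $c$, put
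\begin{equation}
\varphi_\eta(z)=\sum_{\alpha\in\mathbb F_2^r\setminus\{0\}}(-1)^{\alpha\cdot(y_{i_1}+\dots+y_{i_4}+c)}.
\end{equation}
This equals $-1$ wherever $\eta$ is violated. With $\mathcal F$ ranging over sets of equations, define
\begin{equation}
\Phi=\sum_{|\mathcal F|\le R}\ \prod_{\eta\in\mathcal F}\varphi_\eta,\qquad
\Phi_\eta=\sum_{|\mathcal F|=R,\ \eta\notin\mathcal F}\ \prod_{\eta'\in\mathcal F}\varphi_{\eta'},\qquad T=T[\Phi].
\end{equation}
Wherever $\eta$ is violated, the terms $\mathcal F$ and $\mathcal F\cup\{\eta\}$ cancel for all $\mathcal F\not\ni\eta$ with $|\mathcal F|<R$. There we have $\Phi=\Phi_\eta$.

Expanding the products, each choice of $\mathcal F$ and of nonzero $(\alpha_\eta)_{\eta\in\mathcal F}$ gives a monomial $\pm\prod_{i\in J}z_i$. Every variable that occurs exactly once in $\mathcal F$ contributes at least $g$ elements to $J$, so $|J|\ge g|\mathcal F|$ by (E2). Different choices give different sets $J$: their difference is a nonzero family $(\alpha_\eta)$ supported on at most $2R$ equations, and (E2) applies to it as well. Thus $\hat\Phi(J)\in\{0,\pm1\}$ and $\hat\Phi(\emptyset)=1$. By Eq.~\eqref{eq:pattern},
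\begin{equation}\label{eq:small}
\frac{\|T[\Phi_\eta]\|_1}{\|T\|_1}\le\binom{\Delta n}{R}2^{rR}\,2^{-gR}\le\big(e\Delta\nu2^{r-g}\big)^R\le2^{-R}.
\end{equation}

The \emph{view} of an outcome at $\eta$ records whether it is a row or a column, together with its labels in the at most $4t$ tensor factors belonging to the variables of $\eta$. There are at most $Q=2^{4st+1}$ views at each equation. A row view and a column view together determine whether $\eta$ holds.

An instrument value $x$ consists of an equation $\eta$ and a list of $k$ views at $\eta$, such that every pair of a row view and a column view in the list violates $\eta$. Let $S_x$ be the set of outcomes whose view at $\eta$ is in the list. The number of instrument values is $m\le\Delta\nu R\,Q^k$.

On the rows and columns in $S_x$, the matrix $T$ agrees with $T[\Phi_\eta]$. Passing to a submatrix does not increase the trace norm. So Eqs.~\eqref{eq:helstrom} and~\eqref{eq:small} give $p(B\in S_x|x)\le2^{-R}$ with the state $\psi_T$.

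In a classical model with $k$ treatments, each unit has $k$ potential outcomes. They form at most $k^2/4$ pairs of a row and a column, and each pair defines an assignment $y$. By (E1), at least $3\Delta n/4$ equations are violated by all these assignments. Each such equation, with the views of the $k$ outcomes, is an instrument value $x$ for which all $k$ outcomes lie in $S_x$. Hence
\begin{equation}
\frac1m\sum_xp(B\in S_x|x)\ge\frac34\,Q^{-k}.
\end{equation}
Here $\Delta\nu=k^{O(1)}$ and $Q=k^{O(s)}$, and $s$ depends only on $\psi$. None of these quantities depends on $h$ or $R$.

\medskip
\textbf{Part 5.} It remains to replace $\psi_T$ by copies of $\psi$. Since $\hat\Phi(J)\in\{0,\pm1\}$, all nonzero singular values of $T$ are integer powers of $\lambda$, except possibly those containing a factor $\sqrt\xi$. In each $X_J$, these carry at most a fraction $\ell\sqrt\xi/\|G\|_1\le\ell/h$ of the trace norm. Delete the corresponding Schmidt terms and normalize. For $h>\ell$ this gives a state $\phi$ within trace distance $\sqrt{\ell/h}$ of $\psi_T$. Its squared Schmidt coefficients have the form $c_0\lambda^{\kappa_i}$, with finitely many integers $\kappa_i\ge0$ and $\sum_ic_0\lambda^{\kappa_i}=1$.

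We show that, for every $\delta\in(0,1)$, finitely many copies of $\psi$ yield $\phi$ without communication, with probability at least $1-2\delta$. This is a form of embezzlement~\cite{vandam}. On each copy both parties test for the span of the two Schmidt vectors that define $\lambda$, and their results agree. With enough copies they obtain, with probability arbitrarily close to one, any desired number $N$ of copies of $\sqrt w\ket{0,0}+\sqrt{1-w}\ket{1,1}$, where $(1-w)/w=\lambda$. In these $N$ copies, a string of Hamming weight $j$ has squared Schmidt coefficient $w^N\lambda^j$.

Put $m_j=\lfloor(1-\delta)c_0\binom Nj\rfloor$ if $|j-(1-w)N|\le N^{2/3}$, and $m_j=0$ otherwise. Within a bounded distance of this window, $\binom N{j-\kappa_i}/\binom Nj\to\lambda^{\kappa_i}$ uniformly as $N\to\infty$. So for large $N$ we have $\sum_im_{j-\kappa_i}\le\binom Nj$ for all $j$. We can therefore assign distinct strings to the triples $(i,j,l)$ with $1\le l\le m_j$, the string of $(i,j,l)$ having weight $j+\kappa_i$. The component of the state on these strings is
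\begin{equation}
\sum_{i,j,l}\sqrt{w^N\lambda^{j+\kappa_i}}\,\ket{i,j,l}\ket{i,j,l}=\ket\phi\otimes\sum_{j,l}\sqrt{w^N\lambda^j/c_0}\,\ket{j,l}\ket{j,l}.
\end{equation}
Its squared norm $\sum_jm_jw^N\lambda^j/c_0$ tends to $1-\delta$, by concentration of the binomial distribution. Both parties test for these strings, again with equal results, and discard $(j,l)$. This leaves $\phi$, as claimed.

Now run Part 4 with $R+1$ in place of $R$, and choose $h$ and $\delta$ such that $\sqrt{\ell/h}+2\delta\le2^{-R-1}$. This proves Eqs.~\eqref{eq:quantum} and~\eqref{eq:classk} for a suitable $C_\psi$. For $R=\lceil C_\psi k\log_2k\rceil+1$ the two equations are incompatible, so $K_\psi(m)>k$ for some $m\le k^{O(k)}$. Since $K_\psi$ is nondecreasing, $K_\psi(m)=\Omega(\log m/\log\log m)$.
\end{proof}

\subsection{Proof of Result~\ref{res:ns}}\label{app:ns}

\begin{proof}
\textbf{Part 1.} Equation~\eqref{eq:natural} holds for every non-signaling box. Summing it over $a$ and $y$ and letting $\epsilon\to0$ shows that Eq.~\eqref{eq:region} is necessary.

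Conversely, if Eq.~\eqref{eq:region} holds, there is a probability distribution $p(a,y)\le\min\{q_a(y),q'_a(y)\}$. Define a classical model with one instrument value as follows. Draw $(a,y)$ from $p$, give the unit treatment $a$, and set $\omega_a=y$. For each $a'\ne a$, draw $\omega_{a'}$ from
\begin{equation}
\frac{q_{a'}(\cdot)-p(a',\cdot)}{1-\sum_yp(a',y)}.
\end{equation}
The denominator is positive whenever this draw is needed. The model has data $p$ and do-probabilities $q$. The same construction with $q'$ gives a second model with the same data. Applying Result~\ref{res:amp} to these two models proves (a).

\medskip
\textbf{Part 2.} For a binary treatment, let $\bar q$ be the average of the two do-distributions of $B$. Equation~\eqref{eq:map} gives $p(b|x)\le2\bar q(b)$.

The distributions $p(b|x)$ obtainable classically with $k$ treatments form a polytope. By the separating hyperplane theorem, it suffices to find, for every real function $w(x,b)$, outcomes $b_1,\dots,b_k$ with
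\begin{equation}\label{eq:payoff}
\sum_x\max_jw(x,b_j)\ge\sum_{x,b}p(b|x)\,w(x,b).
\end{equation}

Let $t_x$ be the largest number with $\bar q(w(x,B)\ge t_x)\ge1/3$. Take $k_0=\lfloor\log_{3/2}m\rfloor+1$ independent samples from $\bar q$. Since $m(2/3)^{k_0}<1$, some choice of them has $\max_jw(x,b_j)\ge t_x$ for all $x$. Fix this choice and add three further independent samples.

For $t\ge t_x$, the probability $u=\bar q(w(x,B)>t)$ is at most $1/3$. One of the three samples has $w(x,b_j)>t$ with probability
\begin{equation}
1-(1-u)^3\ge2u\ge p(w(x,B)>t\,|\,x).
\end{equation}
Integrating over $t\ge t_x$, the expectation of $\max_jw(x,b_j)$ is at least $\sum_bp(b|x)\max\{w(x,b),t_x\}$. Summing over $x$, some choice of the three samples satisfies Eq.~\eqref{eq:payoff} with $k=k_0+3\le\log_{3/2}m+4$. This proves (b).
\end{proof}

\twocolumngrid

\end{document}
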